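# Abstention Makes Agnostic Learning of Halfspaces Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which the learner may abstain at a cost $c<1/2$, in which case the label stays hidden. The labels are adversarial. The inputs come from unknown isotropic log-concave distributions on $\mathbb R^d$, which may change adaptively. We give an algorithm, BAND-ABS, that for every fixed $c$ runs in polynomial time and has regret $\mathrm{poly}(d)\log^2T$ against the zero-one loss of the best origin-centered halfspace. For Gaussian inputs, abstention thus lowers the complexity of reaching loss $\mathrm{OPT}+\varepsilon$ from $d^{O(1/\varepsilon^2)}$ to $d^{\widetilde O(1/(1-2c)^2)}\mathrm{poly}(1/\varepsilon)$. The new exponent matches the statistical query lower bound up to logarithmic factors. The algorithm also competes with linear experts that abstain, provided their abstentions are charged $c+\lambda$ for a fixed $\lambda>0$. For $\lambda=0$, we show that the problem is cryptographically hard.

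## 1 Introduction

We consider a classifier that receives a stream of inputs and may decline to label any of them. A wrong prediction costs one, an abstention costs $c$, and the label is revealed only after a prediction. A fraud filter, for instance, can pass a transaction to an outside service for a fee and learn nothing further about it.

The model goes back to Chow (1970). Surrogate losses for its batch version were developed by Bartlett and Wegkamp (2008) and Cortes, DeSalvo and Mohri (2016). Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020) discovered a statistical benefit of abstention: any cost $c<1/2$ gives fast rates with no assumption on the noise. Applied to halfspaces, their methods take time exponential in the dimension.

The online problem with hidden labels was introduced by Cortes, DeSalvo, Gentile, Mohri and Yang (2018). They singled out the family of linear experts, found no way to learn it with a convex surrogate, and suspected that there is none. They turned instead to a nonparametric algorithm, whose regret bound $T^{(d+1)/(d+2)}$ is useful only when $T$ is exponential in $d$.

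There is a well-known obstacle to doing better. Even for Gaussian inputs, learning a halfspace to error $\mathrm{OPT}+\varepsilon$ has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas, Kane, Pittas and Zarifis, 2021). Known polynomial-time algorithms therefore restrict the noise or lose a multiplicative factor.

This paper shows that abstention removes the obstacle, even at cost $c=0.49$. The table gives the comparison for i.i.d. Gaussian inputs and arbitrary labels, where $\mathrm{OPT}$ is the error of the best origin-centered halfspace.

| Method | Abstains | Expected loss | Time |
|---|---|---|---|
| Awasthi, Balcan and Long (2017) | no | $O(\mathrm{OPT})+\varepsilon$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| Daniely (2015) | no | $(1+\gamma)\mathrm{OPT}+\varepsilon$ | $\mathrm{poly}(d^{\widetilde O(1/\gamma^2)},1/\varepsilon)$ |
| Kalai et al. (2008); Diakonikolas, Kane and Nelson (2010) | no | $\mathrm{OPT}+\varepsilon$ | $d^{O(1/\varepsilon^2)}$ |
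| Bousquet and Zhivotovskiy (2021) | yes | $\mathrm{OPT}+\varepsilon$ | exponential in $d$ |
| **This paper** | yes | $\mathrm{OPT}+\varepsilon$ | $d^{\widetilde O(1/(1-2c)^2)}\mathrm{poly}(1/\varepsilon)$ |

Our results are as follows. In Section 3, we present BAND-ABS and bound its regret by $\mathrm{poly}(d)\log^2T$, with adversarial labels that are hidden on abstentions (Theorem 1). The bound holds against the whole linear family of Cortes et al. (2018), with an arbitrarily small fixed surcharge on the expert's abstentions. In Section 4, we derive the last row of the table and prove that the surcharge cannot be removed under a standard cryptographic assumption (Theorem 2). All proofs are in the appendix. Appendix A identifies the techniques that we borrow.

## 2 Learning Problem

Let $d,T\ge2$ and $c\in[0,1/2)$. Write $p=1/2-c$, and set $\operatorname{sgn}(0)=1$.

At round $t$, the adversary uses the history to choose a distribution $D_t$ on $\mathbb R^d$. An input $x_t\sim D_t$ is drawn, and the adversary then chooses a label $y_t\in\{\pm1\}$. The learner sees only $x_t$ and makes a possibly random decision $\widehat y_t\in\{-1,0,1\}$, where $0$ means abstention. It observes $y_t$ if and only if $\widehat y_t\ne0$. The loss of a decision $g$ is

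$$L(g,y)=c\,1_{g=0}+1_{g=-y}=c+p|g|-gy/2 .$$

The experts are the linear pairs of Cortes et al. (2018), with predictor $w\cdot x$ and abstention function $|w\cdot x|-\theta$:

$$\mathcal E=\{\xi=(w,\theta):\|w\|=1,\ \theta\ge0\},\qquad \xi(x)=\operatorname{sgn}(w\cdot x)\,1_{|w\cdot x|>\theta}.$$

For a surcharge $\lambda\in[0,p]$, we define the regret

$$\mathrm{Reg}^\lambda_T=\sum_{t=1}^TL(\widehat y_t,y_t)-\inf_{\xi\in\mathcal E}\sum_{t=1}^T\Big[L(\xi(x_t),y_t)+\lambda1_{\xi(x_t)=0}\Big].$$

Taking $\theta=0$ shows that, for every such $\lambda$,

$$\sum_{t=1}^TL(\widehat y_t,y_t)\le\min_{\|w\|=1}\sum_{t=1}^T1_{y_t\,w\cdot x_t\le0}+\mathrm{Reg}^\lambda_T. \tag{1}$$

Thus the surcharge plays no role in the comparison with halfspaces.

Some restriction on the inputs is needed. Without one, even weak agnostic learning of halfspaces is cryptographically hard (Tiegel, 2023).

**Definition.** Let $A\ge1$ and $\nu\in\{1,2\}$. A distribution is *$(A,\nu)$-regular* if its projection on every two-dimensional subspace has a density $\varrho$ satisfying

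$$\varrho(z)\ge1/A\quad\text{for }\|z\|\le1/A,\qquad \varrho(z)\le Ae^{-(\|z\|/A)^\nu}\quad\text{for all }z.$$

This is a version of the condition used by Diakonikolas, Kontonis, Tzamos and Zarifis (2020). As they note, isotropic log-concave distributions satisfy it with $\nu=1$ and a universal $A$. The Gaussians $\mathcal N(m,s^2I)$ with $\|m\|\le1$ satisfy it with $\nu=2$ and $A$ depending only on $s$. We assume that every $D_t$ is $(A,\nu)$-regular, and that the learner knows $A$, $\nu$ and $T$.

## 3 Adversarial setting

### 3.1 Approximation problem

A polynomial of constant degree approximates a halfspace only to a constant accuracy $\alpha$. Online regression over such polynomials therefore leaves a regret of order $\alpha T$. If we know a center $v$ within distance $r$ of the comparator, we can confine the regression to a band around $v$. This lowers the error to $\alpha r$ per round. With arbitrary labels, however, we cannot expect to identify a good center.

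Abstention helps in the following way. It earns the learner a credit proportional to the distance between its own predictions and those of the comparator. Either this credit pays for the error $\alpha r$, or the learner's predictions are much closer to the comparator than $v$ is. In the second case, fitting a halfspace to *the learner's own predictions* produces a center at distance $r/2$. For any one comparator, this can happen only $O(\log T)$ times.

### 3.2 Surrogate loss

Fix $\lambda\in(0,p]$ and put $\eta=\lambda/4$. The algorithm computes a score $f_t\in[-1,1]$ and *rounds* it:

- with probability $|f_t|$, it predicts $\operatorname{sgn}(f_t)$;
- with probability $\eta(1-|f_t|)$, it predicts a uniformly random sign;
- otherwise, it abstains.

It then forms a label estimate and a surrogate loss on $[-1,1]$:

$$\widetilde y_t=\frac{y_t1_{\widehat y_t\ne0}}{|f_t|+\eta(1-|f_t|)},\qquad \psi_t(f)=c+p|f|-\frac{\widetilde y_tf}2+\lambda(1-|f|)-\eta(1-f^2).$$

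Let $\mathbb E_t$ denote expectation over the rounding at time $t$, given everything before it. We have $\mathbb E_t\widetilde y_t=y_t$ and

$$\mathbb E_tL(\widehat y_t,y_t)=c+p|f_t|+p\eta(1-|f_t|)-y_tf_t/2.$$

Since $1-f^2\le2(1-|f|)$, it follows that, for $g\in\{-1,0,1\}$,

$$\mathbb E_t\psi_t(f_t)\ge\mathbb E_tL(\widehat y_t,y_t)+\eta(1-|f_t|),\qquad \mathbb E_t\psi_t(g)=L(g,y_t)+(\lambda-\eta)1_{g=0}. \tag{2}$$

The function $\psi_t(f)-\eta f^2$ is convex because $\lambda\le p$. We use the subgradient $\psi_t'(f)=(p-\lambda)\operatorname{sgn}(f)+2\eta f-\widetilde y_t/2$, which satisfies

$$|\psi_t'(f)|\le\omega_t:=\frac{1+|\widetilde y_t|}2,\qquad \frac12\le\omega_t\le\frac1\eta,\qquad\mathbb E_t\omega_t=1. \tag{3}$$

### 3.3 Local learners

The parameters $b,R,k,\tau$ are specified in Appendix B.1. Put $\kappa=\eta^3/2$ and $\sigma=(dT)^{-2k}$. For a unit vector $v$ and a scale $r\in(0,2]$, define the band

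$$B(v,r)=\{x:|v\cdot x|\le br,\ \|x\|\le R\}.$$

Let $\phi(x)$ be the vector of all $N\le(d+1)^k$ monomials of degree at most $k$ when $x\in B(v,r)$, and zero otherwise.

The *local learner* $(v,r)$ maintains a vector $\beta_t$, initially $0$, and a matrix $V_t$, initially $\sigma I$. It computes

$$s_t=\beta_t\cdot\phi(x_t)+\operatorname{sgn}(v\cdot x_t)1_{x_t\notin B(v,r)}$$

and outputs the point $\bar s_t$ of $[-1,1]$ nearest to $s_t$. Given $\psi_t$, it sets

$$G_t=\begin{cases}\psi_t'(\bar s_t)&\text{if }|s_t|\le1,\\ 2\psi_t'(\bar s_t)/(1+|s_t|)&\text{if }|s_t|>1\text{ and }s_t\psi_t'(\bar s_t)>0,\\ 0&\text{otherwise,}\end{cases}$$

and takes an online Newton step:

$$\nabla_t=G_t\phi(x_t),\qquad V_t=V_{t-1}+\nabla_t\nabla_t^\top,\qquad\beta_{t+1}=\beta_t-\kappa^{-1}V_t^{-1}\nabla_t.$$

New centers come from a procedure $\mathrm{Refit}(v,r,I)$, where $I$ is an interval of past rounds. It finds a vector $u$ that minimizes, up to an additive error of one, the convex function

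$$\Phi(u)=\sum_{t\in I:\ x_t\in B(v,r)}\Big(1-\frac{\operatorname{sgn}(f_t)\,u\cdot x_t}{\tau r}\Big)_+\qquad\text{over }\|u-v\|\le r.$$

It returns $u/\|u\|$, or $v$ if $u=0$. The true labels do not appear in $\Phi$.

### 3.4 BAND-ABS algorithm

Let $J=\lceil\log_2T\rceil+1$ and $r_j=2^{1-j}$. Fix any unit vector $v_0$.

> **Algorithm 1: BAND-ABS**
>
> Start with a pool containing the local learner $(v_0,r_0)$, with weight one. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and the output $f_t^i$ of each learner $i$ in the pool.
> 2. Set $f_t=\sum_iW_if^i_t/\sum_iW_i$, where $W_i$ is the weight of learner $i$.
> 3. Round $f_t$ to $\widehat y_t$, and form $\psi_t$.
> 4. Update each learner, and set $W_i\leftarrow W_i\big(1+\kappa\psi_t'(f_t)(f_t-f_t^i)\big)$.
> 5. For each $n\in\{1,2,4,\dots\}$ with $n\le t$, let $I$ be the last $n$ rounds. For $j=1,\dots,J$, compute $v_j=\mathrm{Refit}(v_{j-1},r_{j-1},I)$ and add a new learner $(v_j,r_j)$ with weight one.

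**Theorem 1.** *Let $0<\lambda\le1/2-c$. There is an exponent $K=K(\lambda,A)$ such that BAND-ABS uses $d^KT^{O(1)}$ arithmetic operations and has the following guarantee. For every adversary with $(A,\nu)$-regular input distributions and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T^\lambda\le d^K\log^2(T/\delta).$$

*If $\nu=2$, one can take $K=\widetilde O(\lambda^{-2})$.*

Here $\widetilde O$ hides powers of $\log(1/\lambda)$ and constants depending on $A$. The exponent of $T$ in the running time is absolute. By (1), the choice $\lambda=1/2-c$ gives the same bound against the number of mistakes of the best halfspace.

The theorem also has a consequence for ordinary classification. It extends the approximation scheme of Daniely (2015) from i.i.d. data on the sphere to adversarial labels and changing log-concave inputs.

**Corollary 1.** *For every fixed $\gamma>0$, $A$ and $\nu$, there is a polynomial-time algorithm that never abstains and whose expected number of mistakes is at most*

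$$(1+\gamma)\,\mathbb E\Big[\min_{\|w\|=1}\sum_{t=1}^T1_{y_t\,w\cdot x_t\le0}\Big]+\mathrm{poly}(d)\log^2T.$$

## 4 Stochastic setting

We now suppose that the pairs $(x_t,y_t)$ are i.i.d. No assumption is made on the distribution of the label given the input.

### 4.1 Fast rates in polynomial time

**Corollary 2.** *Suppose that the input distribution is $(A,\nu)$-regular, and let $K=K(1/2-c,A)$. From $T$ examples, one can compute in time $d^KT^{O(1)}$ a rule $g:\mathbb R^d\to\{-1,0,1\}$ with*

$$\mathbb E\,L(g(x),y)\le\mathrm{OPT}+O\Big(\frac{d^K\log^2T}T\Big).$$

*The expectation includes the sample and the randomness of the algorithm.*

For Gaussian inputs, the exponent $K=\widetilde O(p^{-2})$ is essentially the best that one can expect. Replacing abstentions by coin flips turns a rule of loss $\mathrm{OPT}+p$ into a classifier of error at most $\mathrm{OPT}+2p$. For small fixed $p$ and large $d$, a statistical query algorithm for that task needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/p^2)}$ (Diakonikolas, Kane, Pittas and Zarifis, 2021).

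### 4.2 Hardness without the surcharge

**Theorem 2.** *Fix $c\in(0,1/2)$ and $a>0$. Suppose that an algorithm runs in time $\mathrm{poly}(d,T)$ and satisfies*

$$\sup_{\xi\in\mathcal E}\mathbb E\sum_{t=1}^T\big[L(\widehat y_t,y_t)-L(\xi(x_t),y_t)\big]\le\mathrm{poly}(d)\,T^{1-a}$$

*for all i.i.d. data with standard Gaussian inputs. The algorithm may observe every label. Then affine halfspaces can be agnostically learned under the standard Gaussian, to excess error $\varepsilon$, in time $\mathrm{poly}(d,1/\varepsilon)$.*

Diakonikolas, Kane and Ren (2023) proved that no such learner exists if Learning with Errors in dimension $n$ cannot be solved in time $2^{n^{1-\Omega(1)}}$. Under that assumption, the suspicion of Cortes et al. (2018) holds in a computational sense. No polynomial-time method, with or without a convex surrogate, achieves regret $\mathrm{poly}(d)T^{1-a}$ for $\lambda=0$. By Theorem 1, every fixed $\lambda>0$ permits regret $\mathrm{poly}(d)\log^2T$.

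## 5 Conclusion

We have shown that abstention has a computational benefit in addition to its statistical one. For regular inputs, any fixed cost below $1/2$ lets a polynomial-time learner match the best origin-centered halfspace up to polylogarithmic regret. This holds with adversarial labels that are hidden on abstentions.

We have quantified the exponent $K$ only for Gaussian tails, and have not optimized the running time in $T$. The argument rests on two properties of halfspaces: local approximation in a small linear space, and learnability up to a constant factor. It would be interesting to know which other classes have both.

## A Further Related Work

The closest algorithmic precedents come from margin-based localization. Hinge-loss minimization in a band is due to Awasthi, Balcan and Long (2017), and Lemma 5 adapts their argument. Daniely (2015) combined localization with the polynomial regression of Kalai et al. (2008). Awasthi, Balcan, Haghtalab and Zhang (2016) alternate polynomial regression in a band with a halfspace fit to the polynomial's predictions. They need Massart noise to ensure that each step approaches the target. Our main new ingredient is the alternative of Section 3.1, which replaces that assumption: for each comparator, either the fit makes progress or abstention pays for the approximation error.

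The idea that abstention supplies curvature is from Bousquet and Zhivotovskiy (2021) and Neu and Zhivotovskiy (2020). Keeping a negative quadratic term in the regret follows van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2022). Our updates are the online Newton step of Hazan, Agarwal and Kale (2007) and the Prod rule of Cesa-Bianchi, Mansour and Stoltz (2007). The treatment of clipping is in the spirit of Cutkosky and Orabona (2018).

Other efficient methods change the benchmark or assume an oracle. Foster and Krishnamurthy (2018) compete with the hinge loss under bandit feedback. Zhu and Nowak (2022) use a regression oracle and a model of the conditional label probability. Buzaglo and Hazan (2026) obtain $\widetilde O(\sqrt{dT})$ regret for i.i.d. inputs and adversarial labels, using an empirical risk minimization oracle that is intractable for halfspaces. The adversarial injection model (Goel et al., 2023; Yu and Blanchard, 2026; Blanchard et al., 2026) has a different objective, in which abstentions on injected points are free.

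## B Additional material for the adversarial setting

### B.1 Parameters and geometry

The letter $C$ denotes a constant that depends only on $A$ and may change between occurrences. The constants $C_0,C_1,\tau,C_2,C_3$ also depend only on $A$, and are chosen in that order. No $C$ depends on $\tau$, $C_2$ or $C_3$. Set

$$\alpha=\frac{\eta}{C_3\log(1/\eta)},\qquad b=C_0\log\frac1\alpha,\qquad R=C_0\sqrt d\log\frac d\alpha,\qquad\Gamma(e)=|e|+e^2.$$

We take $C_0$ large enough that $R\ge b\ge\max(A,2)$. As $C_3\to\infty$, the ratio $\alpha b/\eta$ tends to zero uniformly in $\eta\le1/8$. We can therefore choose $C_3$ so that

$$16\,C_1C_2\,\alpha b\le\eta, \tag{4}$$

where $C_1,C_2\ge1$.

Let $k\ge1$ be such that some polynomial $q$ of degree at most $k$ satisfies

$$\int_{\mathbb R}\Gamma\big(q(s)-\operatorname{sgn}s\big)e^{-|s|^\nu}ds\le\alpha/b. \tag{5}$$

Such a $k$ exists because polynomials are dense in $L^2$ of any finite measure on $\mathbb R$ with an exponential moment. It depends on neither $d$ nor $T$.

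For $\nu=2$, we bound $k$ by smoothing and truncating, as in Feldman, Kothari and Vondrák (2017). Rescale to the standard Gaussian, and apply to $\operatorname{sgn}$ the noise operator with correlation $\cos\epsilon$. The result takes values in $[-1,1]$ and is at $L^1$ distance $2\epsilon/\pi$ from $\operatorname{sgn}$. Truncating its Hermite expansion at degree $k$ changes it by at most $(\cos\epsilon)^k\le e^{-k\epsilon^2/2}$ in $L^2$. With $\epsilon=\alpha/(Cb)$, inequality (5) holds for

$$k=\lceil2\epsilon^{-2}\log(1/\epsilon)\rceil=\widetilde O(\lambda^{-2}).$$

In both cases, (5) implies $\int_{-1}^1q^2\le C$. Expanding $q$ in Legendre polynomials shows that the absolute values of its coefficients sum to at most $C^k$.

**Lemma 1.** *Let $D$ be $(A,\nu)$-regular, let $v,w$ be unit vectors, let $r\in(0,2]$, and write $B=B(v,r)$. If $C_0$ is large enough, the following hold.*

*(a) A slab of width $s$ has mass at most $Cs$. For $s\le1$, $D(|w\cdot x|\le s)\ge s/C$. For all $s\ge 0$, $D(|w\cdot x|>s)\le Ce^{-s/C}$, which is at most $\alpha$ for $s=b$. For every $u$, $D((u\cdot x)(w\cdot x)\le0)\ge\angle(u,w)/C$, where $\angle(0,w)=\pi$.*

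*(b) If $\|u-v\|\le r$, then $D\big(x\notin B,\ \operatorname{sgn}(v\cdot x)\,u\cdot x\le br/2\big)\le\alpha r$.*

*(c) Suppose that $\|w-v\|\le r$, and put $\zeta=w\cdot x/r$. Then $|\zeta|\le b+R$ on $B$, and $\mathbb E[(|\zeta|-2b)_+1_B]\le\alpha r$. Moreover, for $F\ge0$ and $|a|\le b/2$,*

$$\mathbb E\Big[F\Big(\frac{\zeta-a}{4b}\Big)1_B\Big]\le Cbr\int F(s)e^{-|s|^\nu}ds.$$

*Proof.* Part (a) follows by integrating the density bounds over strips and sectors.

For (b), let $z$ be the projection of $x$ on a plane containing $u$ and $v$. If $x$ is in the event and $|v\cdot x|>br$, then

$$r\|z\|\ge|v\cdot x|-br/2>|v\cdot x|/2.$$

Hence $\|z\|>b/2$, and $z$ lies in the cone $|v\cdot z|\le2r\|z\|$, whose angular measure is at most $Cr$. This has probability at most $Cre^{-b/C}$.

Otherwise, $|v\cdot x|\le br$ and some coordinate of $x$ exceeds $R/\sqrt d$ in absolute value. For each coordinate, project on a plane containing $v$ and that coordinate axis. The total probability is at most $Cdbr\,e^{-R/(C\sqrt d)}$. Both bounds are at most $\alpha r/2$ for large $C_0$.

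For (c), let $z=(z_1,z_2)$ be the projection on a plane containing $v$ and $w$, with $z_1=w\cdot x=r\zeta$. On $B$, we have $|\zeta|\le b+\|z\|\le b+R$. Where $|\zeta|\le b+\|z\|$, the density satisfies

$$\varrho(z)\le Ae^{-\frac12(|z_2|/A)^\nu}\chi(\zeta),\qquad\chi(\zeta)=e^{-\frac12((|\zeta|-b)_+/A)^\nu}.$$

The law of $\zeta$ restricted to $B$ therefore has density at most $Cr\chi(\zeta)$. This gives $\mathbb E[(|\zeta|-2b)_+1_B]\le Cre^{-b/C}\le\alpha r$.

Finally, let $s=(\zeta-a)/(4b)$. If $|s|>1$, then $|\zeta|-b\ge2b|s|\ge2A|s|$. Thus $\chi(\zeta)\le e\cdot e^{-|s|^\nu}$ for all $s$, and a change of variables proves the last claim. $\square$

### B.2 Concentration

Let $\mathcal S$ be the family of Boolean combinations of the ball $\{\|x\|\le R\}$ and at most eight open affine halfspaces. For an interval $I$ of rounds, write $D_I=\sum_{t\in I}D_t$.

**Lemma 2.** *Let $\Lambda=C(d/\eta)\log(dT/\delta)$ with $C$ large enough. There is a fixed finite set $\mathcal E'\subset\mathcal E$ with $\log|\mathcal E'|\le Cd\log(dT/\delta)$ such that the following hold with probability at least $1-\delta/2$.*

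*(a) For every interval $I$ and every $S\in\mathcal S$,*

$$\sum_{t\in I}\omega_t1_S(x_t)\le2D_I(S)+\Lambda,\qquad\sum_{t\in I}1_S(x_t)\ge\tfrac12D_I(S)-\Lambda.$$

*(b) Every expert in $\mathcal E$ agrees with some expert in $\mathcal E'$ on all but $\Lambda$ rounds.*

Since $\omega_t\ge1/2$, part (a) also bounds unweighted counts by $4D_I(S)+2\Lambda$.

*Proof.* By Lemma 1(a), there is an integer $\rho\le C\sqrt d\log(dT/\delta)$ with $D_t(\|x\|>\rho)\le\delta/(4T)$. With probability at least $1-\delta/4$, all inputs have norm at most $\rho$.

Take a $1/(\rho T)$-net of the unit sphere, together with the multiples of $1/T$ in $[-\rho,\rho]$. Given a halfspace, round its normal to the net, and clip and round its offset. This gives a *net halfspace* $\{u'\cdot x>a'\}$. Within the ball of radius $\rho$, the two halfspaces differ only in the slab $|u'\cdot x-a'|\le2/T$. This slab has mass at most $C/T$ under every $D_t$.

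Let $\mathcal S'$ consist of these slabs and of the members of $\mathcal S$ built from net halfspaces. Then $\log|\mathcal S'|\le Cd\log(dT/\delta)$.

If $Y_t\in[0,1]$ is adapted and has conditional mean $m_t$, then

$$\exp\Big(\sum Y_t-(e-1)\sum m_t\Big)\quad\text{and}\quad\exp\Big((1-e^{-1})\sum m_t-\sum Y_t\Big)$$

are supermartingales. Use the first with $Y_t=\eta\omega_t1_S(x_t)$, for which (3) gives $m_t=\eta D_t(S)$. Use the second with $Y_t=1_S(x_t)$. Markov's inequality and a union bound give (a) for all intervals and all $S\in\mathcal S'$, with failure probability at most $\delta/4$.

Any $S\in\mathcal S$ differs from a member of $\mathcal S'$ only in eight slabs and outside the ball of radius $\rho$. This difference has $D_I$-mass at most $C$, and its weighted count is $O(\Lambda)$. Enlarging the constant in $\Lambda$ proves (a).

For (b), let $\mathcal E'$ consist of the experts whose normal and threshold belong to the nets. Rounding an expert changes its decisions only in two slabs of width $4/T$. These contain $O(\Lambda)$ inputs, and we enlarge $\Lambda$ once more. $\square$

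### B.3 Regret of the local learners

For an expert $\xi=(w,\theta)$, write $g_t=\xi(x_t)$ and define

$$X_t=\psi_t(f_t)-\psi_t(g_t)+\frac\eta4(f_t-g_t)^2,\qquad\Delta_t=|f_t-g_t|+1_{g_t=0}.$$

**Lemma 3.** *Let $(v,r)$ be a learner in the pool, let $B=B(v,r)$, and let $I$ be an interval beginning with the learner's first round. Let $P$ be a polynomial of degree at most $k$ with coefficient vector $\beta$, and put*

$$e_t=P(x_t)1_{x_t\in B}+\operatorname{sgn}(v\cdot x_t)1_{x_t\notin B}-g_t.$$

*Then*

$$\sum_{t\in I}X_t\le\sum_{t\in I}\omega_t\Gamma(e_t)+\sigma\|\beta\|^2+CkN\eta^{-3}\log(dT/\alpha).$$

*Proof.* For $f,g\in[-1,1]$, let $U=\psi_t'(f)(f-g)$. By (3), $|U|\le2/\eta$ and $\kappa U^2\le\frac\eta2(f-g)^2$. Convexity of $\psi_t(f)-\eta f^2$ gives $U\ge\psi_t(f)-\psi_t(g)+\eta(f-g)^2$. Hence

$$U-\kappa U^2\ge\psi_t(f)-\psi_t(g)+\frac\eta2(f-g)^2. \tag{6}$$

*Comparing the algorithm with the learner.* By the definition of $f_t$, Step 4 preserves the total weight. Each factor is positive, so no weight ever exceeds the final size of the pool, which is at most $1+TJ^2$. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and apply (6) with $(f,g)=(f_t,\bar s_t)$. This gives

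$$\sum_{t\in I}\Big[\psi_t(f_t)-\psi_t(\bar s_t)+\frac\eta2(f_t-\bar s_t)^2\Big]\le\frac{\log(1+TJ^2)}\kappa. \tag{7}$$

*Comparing the learner with the expert.* Put $U_t=\psi_t'(\bar s_t)(\bar s_t-g_t)$ and $\widetilde U_t=G_t(s_t-g_t)$. We claim that $U_t\le\widetilde U_t\le2/\eta$. This is clear if $|s_t|\le1$. Suppose that $s_t>1$. If $\psi_t'(1)\le0$, then $U_t\le0=\widetilde U_t$. If $\psi_t'(1)>0$, the claim follows from

$$1-g_t\le\frac{2(s_t-g_t)}{1+s_t}\le2.$$

The case $s_t<-1$ is symmetric.

Now let $Y_t=\nabla_t\cdot(\beta_t-\beta)=\widetilde U_t-G_te_t$. The map $u\mapsto u-\kappa u^2$ is increasing on $[-2/\eta,2/\eta]$. Also, $|G_t|\le\omega_t$ and $\kappa G_t^2\le\omega_t$. Therefore

$$Y_t-\frac\kappa2Y_t^2\ge\widetilde U_t-\kappa\widetilde U_t^2-\omega_t\Gamma(e_t)\ge U_t-\kappa U_t^2-\omega_t\Gamma(e_t). \tag{8}$$

Expanding the Newton step gives

$$\|\beta_{t+1}-\beta\|^2_{V_t}=\|\beta_t-\beta\|_{V_{t-1}}^2+Y_t^2-\frac2\kappa Y_t+\frac1{\kappa^2}\nabla_t^\top V_t^{-1}\nabla_t.$$

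We have $\nabla_t^\top V_t^{-1}\nabla_t\le\log(\det V_t/\det V_{t-1})$ and $\|\nabla_t\|^2\le NR^{2k}/\eta^2$. Summing over $I$ yields

$$\sum_{t\in I}\Big(Y_t-\frac\kappa2Y_t^2\Big)\le\sigma\|\beta\|^2+\frac N{2\kappa}\log\Big(1+\frac{TR^{2k}}{\sigma\eta^2}\Big).$$

Combine this with (8), and with (6) for $(f,g)=(\bar s_t,g_t)$. Then add (7) and use $(f_t-g_t)^2\le2(f_t-\bar s_t)^2+2(\bar s_t-g_t)^2$. $\square$

Call a learner $(v,r)$ *good for $\xi=(w,\theta)$* if $\|v-w\|\le r$ and either $\theta\le r$ or $r=2$. The initial learner is good for every expert.

**Lemma 4.** *There are a constant $C_1$ and a number $Q=(d/\alpha)^{Ck}\log(T/\delta)$ such that the following holds on the event of Lemma 2. If a learner $(v,r)$ in the pool is good for $\xi$, and $I$ begins with its first round, then*

$$\sum_{t\in I}X_t\le C_1\alpha r|I|+Q.$$

*Proof.* Write $B=B(v,r)$ and $\zeta=w\cdot x/r$. Let $\theta'=\min(\theta,br/2)$, $\xi'=(w,\theta')$ and $a=\theta'/r$. Outside a null set, $\xi'(x)=\frac12[\operatorname{sgn}(\zeta-a)+\operatorname{sgn}(\zeta+a)]$. We apply Lemma 3 with

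$$P(x)=\frac12\Big[q\Big(\frac{\zeta-a}{4b}\Big)+q\Big(\frac{\zeta+a}{4b}\Big)\Big].$$

Since $r\ge1/(2T)$, the bound on the coefficients of $q$ gives $\|\beta\|\le(CdT)^k$. Thus $\sigma\|\beta\|^2\le C^{2k}$.

Let $F=\Gamma(P-\xi')$, which is a function of $\zeta$. Convexity of $\Gamma$, Lemma 1(c) and (5) give $\mathbb E_{D_t}[F1_B]\le C\alpha r$.

On $B$, we have $F\le(CR)^{2k}$. Each level set $\{F>s\}$ is a disjoint union of at most $Ck$ intervals in $\zeta$, and the intersection of each interval with $B$ belongs to $\mathcal S$. Integrating Lemma 2(a) over the levels $s$ gives

$$\sum_{t\in I}\omega_tF(x_t)1_B(x_t)\le C\alpha r|I|+Ck(CR)^{2k}\Lambda.$$

Next, consider the set

$$S=\{x\notin B:\xi'(x)\ne\operatorname{sgn}(v\cdot x)\}\ \cup\ \{x:\xi(x)\ne\xi'(x)\},$$

which belongs to $\mathcal S$. Its first part has mass at most $\alpha r$ by Lemma 1(b). Its second part is empty unless $r=2$, in which case it lies in $\{|w\cdot x|>b\}$ and has mass at most $\alpha$. By Lemma 2(a), $\sum_{t\in I}\omega_t1_S(x_t)\le C\alpha r|I|+\Lambda$.

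Finally, $\Gamma(e_t)\le2F(x_t)1_B(x_t)+C1_S(x_t)$. Substitute these bounds in Lemma 3. The terms not proportional to $|I|$ sum to at most $(d/\alpha)^{Ck}\log(T/\delta)$. $\square$

### B.4 Regret of BAND-ABS

**Lemma 5.** *There are constants $\tau\in(0,1)$ and $C_2\ge1$ such that the following holds on the event of Lemma 2. Let $\xi=(w,\theta)$, and let $v$ be a unit vector with $\|v-w\|\le r\le2$. Let $I$ be an interval of length $n$ satisfying*

$$rn\ge C_2R\Lambda,\qquad\sum_{t\in I}\Delta_t\le\frac{rn}{C_2b}. \tag{9}$$

*Then $\theta\le r/2$ and $\|\mathrm{Refit}(v,r,I)-w\|\le r/2$.*

*Proof.* If $\theta>r/2$, Lemmas 1(a) and 2(a) show that $\xi$ abstains on at least $rn/C-\Lambda$ rounds of $I$. Each has $\Delta_t\ge1$, which contradicts (9) when $C_2$ is large.

Call a round *corrupted* if $\operatorname{sgn}(f_t)\ne\operatorname{sgn}(w\cdot x_t)$ or $w\cdot x_t=0$. Such a round has $\Delta_t\ge1$. The number $m$ of corrupted rounds in $I$ is thus at most $rn/(C_2b)$.

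Write $B=B(v,r)$ and $\zeta_t=w\cdot x_t/r$. An uncorrupted round contributes at most $1_{|\zeta_t|\le\tau}$ to $\Phi(w)$. A corrupted round in $B$ contributes at most

$$1+\frac{|\zeta_t|}\tau\le\frac{3b+(|\zeta_t|-2b)_+}\tau.$$

By Lemma 1(c), and Lemma 2(a) integrated over levels,

$$\sum_{t\in I}(|\zeta_t|-2b)_+1_B(x_t)\le C(\alpha rn+R\Lambda).$$

At most $C(\tau rn+\Lambda)$ rounds have $|\zeta_t|\le\tau$. Since (4) implies $\alpha\le1/C_2$, we obtain

$$\Phi(w)\le C(\tau rn+\Lambda)+\frac{3bm+C(\alpha rn+R\Lambda)}\tau\le C\Big(\tau+\frac1{C_2\tau}\Big)rn.$$

Let $u$ be the vector found by Refit. The vector $w$ is feasible, so $\Phi(u)\le\Phi(w)+1$. We count the rounds of $I$ with $(u\cdot x_t)(w\cdot x_t)\le0$.

- Inside $B$, each such round is corrupted or contributes at least one to $\Phi(u)$. There are at most $m+\Phi(u)$ of them.
- Outside $B$, one of $\operatorname{sgn}(v\cdot x_t)\,u\cdot x_t$ and $\operatorname{sgn}(v\cdot x_t)\,w\cdot x_t$ is nonpositive. By Lemmas 1(b) and 2(a), there are at most $C(\alpha rn+\Lambda)$ such rounds.

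On the other hand, Lemmas 1(a) and 2(a) show that the count is at least $n\angle(u,w)/C-\Lambda$. Hence

$$\angle(u,w)\le C\Big(\tau+\frac1{C_2\tau}\Big)r.$$

Choose $\tau$ small and then $C_2$ large, so that the right-hand side is at most $r/2$. Then $u\ne0$ and $\|u/\|u\|-w\|\le r/2$. $\square$

**Proof of Theorem 1.**

*Step 1: a bound on the surrogate regret.* We show that, on the event of Lemma 2, every expert $\xi$ satisfies

$$\sum_{t=1}^T\Big(X_t-\frac\eta8\Delta_t\Big)\le(J+1)\Big(Q+2C_2R\Lambda+\frac4\eta\Big). \tag{10}$$

Divide time into phases $j=0,1,\dots$. A phase *closes* on the first round at which the sum of $X_t-\eta\Delta_t/8$ over the phase exceeds $Q+2C_2R\Lambda$. These phases depend on $\xi$ and are used only in the analysis.

We claim that phase $j$ begins with the first round of a learner of scale $r_j$ that is good for $\xi$. This holds for $j=0$. Suppose that it holds for $j$, and that phase $j$ closes after an interval $I$ of $n$ rounds. Lemma 4 gives

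$$\frac\eta8\sum_{t\in I}\Delta_t+2C_2R\Lambda<C_1\alpha r_jn.$$

By (4), it follows that

$$r_jn>2C_2R\Lambda,\qquad\sum_{t\in I}\Delta_t\le\frac{r_jn}{2C_2b}.$$

In particular $j<J$, because $r_JT\le1$.

Let $I'$ be the longest suffix of $I$ whose length is a power of two. Then $|I'|\ge n/2$, so $I'$ satisfies (9) at each of the scales $r_0,\dots,r_j$. Step 5 of the algorithm processes $I'$ when the phase closes. Applying Lemma 5 at these scales in turn gives $\|v_{j+1}-w\|\le r_{j+1}$ and $\theta\le r_{j+1}$. The new learner $(v_{j+1},r_{j+1})$ is therefore good for $\xi$, and it starts on the next round. This proves the claim.

There are thus at most $J+1$ phases. By (3),

$$|X_t|\le2\omega_t|f_t-g_t|\le4/\eta, \tag{11}$$

so each phase exceeds its threshold by at most $4/\eta$. This proves (10).

*Step 2: from the surrogate to the true loss.* Fix $\xi\in\mathcal E'$, and put

$$Z_t=L(\widehat y_t,y_t)-L(g_t,y_t)-\lambda1_{g_t=0}-X_t.$$

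For $f\in[-1,1]$ and $g\in\{-1,0,1\}$, we have $|f-g|\le(f-g)^2+(1-|f|)$. Indeed, for $g=0$ this says that $(1-|f|)^2\ge0$. For $g=\pm1$, either $|f-g|=1-|f|$ or $|f-g|\ge1$. Together with (2), this gives

$$\mathbb E_tZ_t\le-\eta(1-|f_t|)-\eta1_{g_t=0}-\frac\eta4(f_t-g_t)^2\le-\frac\eta4\Delta_t.$$

The conditional probability that $\widehat y_t\ne g_t$ is at most $\Delta_t$. This is trivial if $g_t=0$. Otherwise, that probability is at most $\mathbb E_t[1-g_t\widehat y_t]=|f_t-g_t|$. Using (3) and (11), we get $\mathbb E_t|Z_t|\le3\Delta_t$ and $|Z_t|\le5/\eta$. Hence $\mathbb E_tZ_t^2\le15\Delta_t/\eta$.

Take $s=\eta^2/120$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E_te^{sZ_t}\le\exp\Big(-\frac{s\eta}4\Delta_t+\frac{15s^2}\eta\Delta_t\Big)=\exp\Big(-\frac{s\eta}8\Delta_t\Big).$$

Thus $\exp\big(s\sum_t(Z_t+\eta\Delta_t/8)\big)$ is a supermartingale. With probability at least $1-\delta/2$, every $\xi\in\mathcal E'$ satisfies

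$$\sum_{t=1}^T\Big(Z_t+\frac\eta8\Delta_t\Big)\le\frac{120}{\eta^2}\log\frac{2|\mathcal E'|}\delta. \tag{12}$$

Adding (10) and (12) bounds the regret against every expert in $\mathcal E'$. By Lemma 2(b), passing to $\mathcal E$ adds at most $\Lambda$. With probability at least $1-\delta$, we conclude that

$$\mathrm{Reg}_T^\lambda\le(d/\alpha)^{O(k)}\log^2(T/\delta)\le d^K\log^2(T/\delta),$$

where $K=O(k\log(1/\alpha))$ and we used $d\ge2$. For $\nu=2$, this is $\widetilde O(\lambda^{-2})$.

*Step 3: running time.* The pool has at most $1+TJ^2$ learners. Each needs $O(N^2)$ operations per round, using rank-one updates of $V_t^{-1}$. There are at most $TJ^2$ calls to Refit. Each minimizes a convex function with Lipschitz constant at most $TR/(\tau r)$ over a ball of radius $r$. Projected subgradient descent reaches additive error one in $O((TR/\tau)^2)$ steps, each of cost $O(Td)$. The total is $d^KT^{O(1)}$. $\square$

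**Proof of Corollary 1.** Run BAND-ABS with $c=1/(2(1+\gamma))$ and $\lambda=1/2-c$. Replace each abstention by a fair coin flip, and withhold the label from BAND-ABS on those rounds. The expected number of mistakes is at most $1/(2c)=1+\gamma$ times the expected abstention loss. Apply (1) and Theorem 1 with $\delta=1/T$, noting that the regret never exceeds $T$. $\square$

## C Additional material for the stochastic setting

Both proofs use the standard online-to-batch conversion. Choose $t$ uniformly from $\{1,\dots,T\}$, run the online algorithm for $t-1$ rounds, and fix its random bits for round $t$. Its next decision is then a function $g$ of the next input. For i.i.d. data,

$$\mathbb E\,L(g(x),y)=\frac1T\,\mathbb E\sum_{t=1}^TL(\widehat y_t,y_t). \tag{13}$$

**Proof of Corollary 2.** Take $\lambda=1/2-c$ and $\delta=1/T$ in Theorem 1. Take expectations in (1), and apply (13). $\square$

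**Proof of Theorem 2.** We are given examples $(x',y')$ with $x'\sim\mathcal N(0,I_d)$. Let $\mathrm{opt}$ be the infimum of the error over affine halfspaces. We may assume that $\varepsilon$ is sufficiently small in terms of $c$. By the Gaussian tail bound, there is a halfspace $h(x')=\operatorname{sgn}(u\cdot x'+u_0)$ with $\|u\|=1$, $|u_0|\le1/(2\varepsilon)$ and error at most $\mathrm{opt}+\varepsilon$.

*The instance.* Draw an independent $z\sim\mathcal N(0,1)$ and set $x=(z,x')$. Let $S$ be the event $|z-1|\le\varepsilon^2$, whose probability $m$ is at least $\varepsilon^2/4$. Put $\mu=\min(c,1-2c)$. Draw $y\in\{\pm1\}$ with conditional mean

$$(1-2c)\operatorname{sgn}(z)+2\mu y'1_S,$$

which lies in $[-1,1]$. Given $(x,y')$, the expected losses are:

- $c$ for abstaining;
- $c-\mu y'1_S$ for predicting $\operatorname{sgn}(z)$;
- $1-c+\mu y'1_S\ge c$ for predicting $-\operatorname{sgn}(z)$.

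Since $z>0$ on $S$, every rule $g$ satisfies

$$\mathbb E\,L(g(x),y)\ge c-\mu m\,\mathbb E[y'1_{g(x)=1}\mid S]. \tag{14}$$

*The comparator.* Consider the expert $\xi\in\mathcal E$ that predicts $\operatorname{sgn}(z+\varepsilon u\cdot x')$ when $|z+\varepsilon u\cdot x'|>1-\varepsilon u_0$, and abstains otherwise.

It predicts $-\operatorname{sgn}(z)$ only if $\varepsilon|u\cdot x'|>1/2$. This has probability at most $2e^{-1/(8\varepsilon^2)}\le\mu m\varepsilon$. It predicts $+1$ exactly when $u\cdot x'+u_0>(1-z)/\varepsilon$. Given $S$, this event differs from $\{h(x')=1\}$ with probability at most $\varepsilon$. Therefore

$$\mathbb E\,L(\xi(x),y)\le c-\mu m\big(\mathbb E[y'1_{h(x')=1}]-2\varepsilon\big). \tag{15}$$

*The learner.* Run the assumed algorithm with $T=\mathrm{poly}(d,1/\varepsilon)$ large enough that its regret is at most $\mu m\varepsilon T$. By (13)–(15), the resulting rule satisfies

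$$\mathbb E[y'1_{g(x)=1}\mid S]\ge\mathbb E[y'1_{h(x')=1}]-3\varepsilon.$$

Draw one value $z_0$ from the law of $z$ given $S$. Define $\widehat h(x')=1$ if $g(z_0,x')=1$, and $\widehat h(x')=-1$ otherwise. The error of any binary classifier $h'$ equals $\mathbb P(y'=1)-\mathbb E[y'1_{h'(x')=1}]$. Hence $\widehat h$ has expected error at most $\mathrm{opt}+4\varepsilon$.

By Markov's inequality, its error is at most $\mathrm{opt}+5\varepsilon$ with probability at least $\varepsilon$. Repeat the construction $O(1/\varepsilon)$ times, and select the best classifier on a fresh sample of size $\mathrm{poly}(1/\varepsilon)$. With probability at least $2/3$, the result has error at most $\mathrm{opt}+6\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$
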